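# Pruning: Nearly Tight Memory Bounds for Sequential Learning of Mealy Automata

Claude

*Autonomous unpublished manuscript*

**Abstract.** Meinke's CGE iteration discards every observation that its hypothesis already explains. We determine how far such pruning can go. Fix alphabets with $k\ge2$ inputs and at least two outputs. Suppose that all $U$ words of length at most $L$ are run on an $N$-state Mealy automaton in $p$ passes, with an arbitrary order in each, and that the learner must recover all the outputs. For $2L\le N\le k^{L-p-1}$, the number of observations it must retain is $N(U/N)^{1/(p+1)}$, up to factors polylogarithmic in $U$. The upper bound is attained by an algorithm with unrestricted running time that knows the parameters and the ends of the passes. If a word may occur twice in a pass, the same bound holds for the memory, in bits, of every randomised learner.

## 1 Introduction

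In learning-based testing, a model of a system is inferred from test results as they arrive. The tests are chosen by a tester or a model checker, so the learner controls neither their order nor their repetition. Since exhaustive test suites are very large, one would like to keep only a small part of the results.

The CGE algorithm of [Meinke 2010] was designed for this setting. Its Correctness Theorem 4.7 concerns a *complete sample*, which contains all observations up to some length. The theorem is then invoked for an iteration (Algorithm 3 of that paper) which *prunes* its input: an observation predicted by the current hypothesis leaves no trace. This step is unsafe, because a later hypothesis may contradict a discarded observation. In Appendix 1 we give a four-state automaton on which the iteration ends with a wrong hypothesis after a suitably ordered complete sample, however deep.

We ask how much any repaired algorithm could discard. The answer is not immediate, since completeness is itself informative: a word that never arrives later must have arrived already. We also allow the test suite to be run $p$ times, in an order that may change between passes.

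Let the target have at most $N$ states and $k\ge2$ input letters, and let the sample consist of the $U$ words of length at most $L$. For $2L\le N\le k^{L-p-1}$ we prove the following, up to factors polylogarithmic in $U$.

(1) A learner that prunes must retain $N(U/N)^{1/(p+1)}$ observations, even if no word is repeated within a pass. For one pass this is $\sqrt{NU}$.

(2) This number of observations suffices, under arbitrary repetition, if the learner knows $N$, $L$ and $p$ and is told when each pass ends.

(3) If words may occur twice in a pass, no other data structure does better. Every learner, even a randomised one, needs $N(U/N)^{1/(p+1)}$ bits.

(4) For one pass with at most $r$ repeated observations, the memory required is $\min(N+r,\sqrt{NU})$.

For $L\ge 2N-1$ the sample determines the target. In that case, when repetition is allowed, polynomial memory is attainable exactly when there are $\Omega(N/\log N)$ passes. All these results concern storage. Our algorithms are not efficient in time.

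Section 1.1 discusses earlier work. Section 2 defines the model and the automata used in the lower bounds, which are proved in Section 3. Section 4 gives the matching algorithm and the main theorem. Section 5 lists open questions, and Appendix 1 contains the case study of CGE.

### 1.1 Learning with Limited Memory

The incremental algorithm of [Dupont 1996] has access to its earlier examples, and [Porat and Feldman 1991] showed that finite working storage does not suffice to identify all finite automata. The distinction between the memory kept from one example to the next and temporary working storage is studied in [Freivalds et al. 1995]. Our lower bounds charge only for the former.

The closest work that we know is [Flammarion et al. 2026], on automata with a known state bound and a stream of *positive* examples. There, language generation is possible in polynomial space, while exact identification needs exponential space. Bounded memory with positive data is also studied in [Kleinberg et al. 2026]. Our learner receives much more, namely every word together with its output. Without repetition, an ordinary checksum then gives small memory (see the proof of Corollary 4.4), so a different obstruction is needed.

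Trade-offs between passes and memory are known for linear programming ([Chan and Chen 2007], [Assadi et al. 2019]), continual learning ([Chen et al. 2022]) and parity learning from random examples ([Lyu et al. 2023]). In those problems the stream is not promised to cover the domain. We know of no earlier tight trade-off for automata under this promise.

We borrow several techniques. Theorem 3.1 iterates the locking argument of [Blum and Blum 1975]. Theorem 3.3 combines round elimination with the conditional information method of [Bar-Yossef et al. 2004]. Our algorithm uses multiplicative weights ([Littlestone and Warmuth 1994]), together with the idea of predicting only when the candidates nearly agree ([Sayedi et al. 2010]).

## 2 Observations, Passes and Nest Automata

Fix an input alphabet $\Sigma$ with $k\ge2$ letters and a finite output alphabet $\Omega\supseteq\{0,1\}$. Implied constants depend only on these alphabets. Let $X$ be the set of non-empty words of length at most $L$, and put $U=|X|$, so that $k^L\le U<2k^L$.

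For a Mealy automaton $\mathfrak A$, we write $\mathfrak A(w)$ for its last output on input $w$. An *observation* is a word together with its whole output string, as in the CGE iteration. The lower bounds hold for such observations. The algorithms read only the last output.

**2.1. Definition.**

(i) A *pass* on $\mathfrak A$ is a finite sequence of observations of $\mathfrak A$ whose set of input words is $X$. It is *repetition-free* if each word occurs once.

(ii) A *$p$-pass input*, for $p\ge1$, consists of $p$ passes on one target automaton, each followed by an end marker. The passes may have different orders.

(iii) A learner *succeeds* on this input if it returns an automaton that agrees with the target on $X$.

Targets have at most $N$ states, where $N\ge2$, and learners may depend on $N$, $L$ and $p$. By [Moore 1956], two automata with at most $N$ states each are behaviourally equivalent if they agree on all words of length at most $2N-1$.

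**2.2. Definition.**

(i) A *pruning learner* is a deterministic learner that either *retains* or *discards* each observation. Its *record* is the sequence of retained observations and end markers. Each decision is a function of the record and the current observation, and the answer is a function of the final record.

(ii) An *$s$-bit learner* has at most $2^s$ states, and makes one transition for each observation or marker. Its initial state, transitions and final answer may be random.

Any deterministic learner can be viewed as a pruning learner that retains the observations which change its state. In particular, the CGE iteration is a one-pass pruning learner.

Both lower bounds use automata whose output alternates along a descending chain of sets.

**2.3. Definition.** Fix integers $\ell\ge1$, $\ell_0\ge0$ and $1\le D\le k^{\ell_0}$. Put
$$M=k^\ell,\qquad K=\ell_0+(p+1)\ell,$$
and assume $K\le L$.

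(i) For $0\le t\le p+1$, a *node of level $t$* is a word of length $\ell_0+t\ell$. Nodes of level $p+1$ are *leaves*. Every other node has $M$ *children*, obtained by appending a *block* from $\Sigma^\ell$.

(ii) A *nest* is a sequence $P=(P_0,\dots,P_{p+1})$, where $P_t$ is a set of at most $D$ nodes of level $t$. We require that $|P_0|=D$ and that, for $t\ge1$, each member of $P_t$ is a child of a member of $P_{t-1}$.

(iii) The *colour* of a leaf $y$ is the parity of the number of $t\ge1$ for which $y$ has a prefix in $P_t$.

(iv) The *nest automaton* $\mathfrak A_P$ outputs, on its $K$-th input letter, the colour of the leaf read so far. On every other letter it outputs $0$.

**2.4. Proposition.** *Every nest automaton can be realised with at most $(D+1)K$ states.*

*Proof.* Let $V$ be the set of words shorter than $K$ that are prefixes of members of the nest. A word of length $j$ in $V$ is a prefix of a member of $P_t$, where $t$ is least with $\ell_0+t\ell\ge j$. Hence $|V|\le DK$. Also $\varepsilon\in V$.

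If $u\notin V$ and $|u|<K$, then all leaves extending $u$ have the same colour. So after any word outside $V$, the future output is either constantly $0$, or a single $1$ after a fixed number of letters between $1$ and $K-1$. These behaviours need at most $K$ further states. $\square$

The observation of a word that extends a leaf is determined by the colour of that leaf. To *submit a leaf* means to submit the observations of all words of $X$ extending it, in short-lex order. Words shorter than $K$ produce only zeros.

## 3 Lower Bounds for Pruning and Memory

Throughout this section the parameters of Definition 2.3 are fixed. We begin with pruning learners. The aim is to find a word that the learner would discard with output $0$ at one moment, and with output $1$ at another.

**3.1. Pruning Theorem.** *A pruning learner that succeeds on all repetition-free $p$-pass inputs on nest automata retains more than $D(M-1)$ observations on one of them.*

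*Proof.* Suppose not. We construct a nest and an input together, starting with any $P_0$ and with all other $P_t$ empty. Some leaves will be *pinned*. A leaf is *free* if it is not pinned and extends a member of the last non-empty $P_t$.

At the start of pass $t$, the free leaves have colour $b=(t-1)\bmod 2$. We proceed as follows.

(a) While the learner would retain some word extending a free leaf, observed with colour $b$, submit that observation and pin the leaf.

(b) Let $P_t$ consist of $D$ children of members of $P_{t-1}$, none of them a prefix of a pinned leaf. The free leaves now have colour $1-b$.

(c) Repeat (a) with colour $1-b$.

(d) Submit all words not yet submitted in this pass, except those extending free leaves. Then submit the end marker.

A leaf that is not free never becomes free and never changes colour. Thus all submitted observations remain true of the current nest, and none is repeated within a pass.

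These passes are incomplete, but they can be repaired whatever colours the omitted leaves eventually receive. An omitted word extends a leaf that was free at the end of both (a) and (c). Insert its observation at the end of (a) if the colour is $b$, and at the end of (c) otherwise. It is discarded in either case, so the record does not change.

At any moment, therefore, the sequence built so far can be repaired and continued to a repetition-free input for the current nest. Each pin corresponds to a retained observation, so there are never more than $D(M-1)$ pins. Since the members of $P_{t-1}$ have $DM$ children, step (b) is always possible.

After pass $p$, one of the $DM$ children of members of $P_p$ is a free leaf $y$. The choices $P_{p+1}=\emptyset$ and $P_{p+1}=\{y\}$ give targets that differ on $y$. Their repaired inputs give the same record, a contradiction. $\square$

A general learner can react to every observation, so we cannot insert words without disturbing it. Instead we hide them among random decoys, some of which are later repeated.

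We measure mutual information $I$ in nats and write $d_{TV}$ for total variation distance. We use two standard facts. First, $\sum_j I(S;Z_j)\le I(S;Z)$ when the coordinates $Z_j$ are independent. Second, by Pinsker's inequality, the joint law of two variables is within distance $\sqrt{I/2}$ of the product of their laws.

**3.2. Planting Lemma.** *Let $J$ and $\Gamma$ be non-empty finite sets, with $|J|=n$. Let $\mu$ be the distribution on $\Gamma\cup\{*\}$ that gives mass $1/2$ to $*$ and is uniform otherwise. Let $Z=(Z_j)_{j\in J}$ have law $\mu^J$, and let $S$ be a randomised function of $Z$ with finite range. For $(j,z)\in J\times\Gamma$ define*
$$\varphi(j,z)=I(S;Z\mid Z_j=z),$$
$$\Delta(j,z)=d_{TV}\big(\mathrm{law}(S\mid Z_j=z),\ \mathrm{law}(S\mid Z_j=*)\big).$$
*Then for every $\tau>0$ and uniformly random $(j,z)$,*
$$\mathbb E\big[\Delta\cdot\mathbf 1_{\varphi\le\tau}\big]\le\sqrt{2\tau/n}+5n^{-1/3}.$$

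*Proof.* Let $G=\{(j,z):\varphi(j,z)\le\tau\}$, and let $\alpha$ be its density in $J\times\Gamma$. If $\alpha<n^{-1/3}$ we are done, so assume otherwise.

For any distribution $Q$ of the array $Z$, with $S$ obtained by the same randomised function, put
$$\delta(Q)=\frac1n\sum_{j\in J}d_{TV}\big(\mathrm{law}_Q(Z_j,S),\ \mu\otimes\mathrm{law}_Q(S)\big).$$
The function $\delta$ is convex, and $|\delta(Q)-\delta(Q')|\le2\,d_{TV}(Q,Q')$. The triangle inequality through $\mathrm{law}(S)$ gives $\mathbb E\Delta\le2\delta(\mu^J)$.

For $(j,z)\in G$, let $Q_{j,z}$ be $\mu^J$ conditioned on $Z_j=z$. The other coordinates remain independent with law $\mu$, so their mutual informations with $S$ sum to at most $\tau$. By the inequalities of Pinsker and Cauchy–Schwarz,
$$\delta(Q_{j,z})\le 1/n+\sqrt{\tau/(2n)}.$$
The same bound holds for the average $Q$ of these distributions over $G$.

The density of $Q$ with respect to $\mu^J$ is $Y/\mathbb EY$, where $Y=|\{j:(j,Z_j)\in G\}|$. Under $\mu^J$, the variable $Y$ is a sum of independent indicators with mean $\alpha n/2$, so its variance is at most its mean. Hence $2\,d_{TV}(Q,\mu^J)\le\sqrt{2/(\alpha n)}$, and
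$$\mathbb E\Delta\le\frac2n+\sqrt{\frac{2\tau}n}+2\sqrt{\frac2{\alpha n}}\le\sqrt{\frac{2\tau}n}+5n^{-1/3}.\qquad\square$$

**3.3. Memory Theorem.** *Suppose that an $s$-bit learner succeeds with probability at least $2/3$ on every $p$-pass input on a nest automaton in which each word occurs at most twice per pass. Then*
$$s\ge\frac{DM}{2\cdot10^6\,p^3}.$$
*If $p=1$ and $K=L$, it is enough to assume success on those inputs that have at most $U+2DM$ observations.*

*Proof.* Put $m=\lceil M/2\rceil$. We construct a random input, and compare the run on it with a run in which one block of the target is never revealed.

*The target.* Fix $P_0=\{u_1,\dots,u_D\}$. Below each $u_d$ we make an independent *copy* of the following construction, omitting the index $d$ where possible. For $1\le t\le p+1$, independently choose a uniform $m$-element set $O_t\subseteq\Sigma^\ell$ and a uniform block $x_t\in O_t$. Put $u_dx_1\cdots x_t$ into $P_t$. Let $W$ denote all these choices, in all copies.

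For leaves $y,y'$ extending $u_d$, let $\chi_{y'}(y)$ be the parity of the number of initial blocks that they share after $u_d$. The colour of $y$ is $\chi_{y'}(y)$ for $y'=u_dx_1\cdots x_{p+1}$.

Different sequences of blocks give different colourings. Indeed, if two sequences first differ in block $t$, take a leaf sharing exactly $t$ blocks with the first; it shares exactly $t-1$ with the second. So there are at least $2^D$ equally likely behaviours on $X$. A learner with $2^s$ final states identifies the behaviour with probability at most $2^{s-D}$, and therefore
$$s\ge D.\tag{1}$$
This proves the theorem if $m<(100p)^3$. From now on assume $m\ge(100p)^3$.

*The input.* To *plant $z$ at $j$* in an array $Z$ indexed by $J$ means to set $Z_j=z$ and draw the other entries freshly and independently from $\mu$. Here $\Gamma$ is the set of words of length $|z|$.

Pass $t$ has three phases. Each is carried out for all copies before the next begins. Write $b=(t-1)\bmod2$ and $v=u_dx_1\cdots x_{t-1}$.

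1. Let $J=O_t$, and plant $x_{t+1}\cdots x_{p+1}$ at $x_t$. For each $j\in J$ with $Z_j\ne*$, submit with colour $b$ the leaves $y$ extending $vj$ such that $\chi_{vjZ_j}(y)=b$.

2. Let $J=(\Sigma^\ell\setminus O_{t+1})\cup\{x_{t+1}\}$, and plant $x_{t+2}\cdots x_{p+1}$ (the empty word if $t=p$) at $x_{t+1}$. Put $Z_j=*$ for $j\notin J$. For each $j\in\Sigma^\ell$, submit with colour $1-b$ the following leaves $y$ extending $vx_tj$: all of them if $Z_j=*$, and otherwise those with $\chi_{vx_tjZ_j}(y)=1-b$.

3. Submit the words shorter than $K$. Submit with their true colours all leaves except those which, in some copy, extend $vx_tj$ with $j\in O_{t+1}$. Then submit the end marker.

Within each phase, leaves are taken in lexicographic order.

All submitted colours are correct. For the planted index this holds by definition. For any other index, the leaves concerned share exactly $t-1$ blocks with the true sequence in phase 1, and exactly $t$ in phase 2.

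The leaves extending $vx_tx_{t+1}$ are divided between phases 1 and 2. All other leaves omitted from phase 3 occur in phase 2. Since phases 1 and 2 use different colours, each word occurs once or twice in the pass. If $p=1$ and $K=L$, these two phases contain at most $D(m+M)\le2DM$ observations, as the last assertion requires.

*Choosing a copy.* Consider one of the $2p$ phases of types 1 and 2, and call it phase $i$. Let $\sigma$ and $S$ be the learner's states before and after it, and let $Z^1,\dots,Z^D$ be its arrays. These arrays are independent given $(\sigma,W)$, so
$$\sum_{d=1}^D I(S;Z^d\mid\sigma,W)\le s.$$
Let $\varphi_i^d(\sigma,W)$ be the mutual information of $S$ and $Z^d$ at given values of $\sigma$ and $W$. By averaging, we can fix a copy $d$ with
$$\sum_i\mathbb E\,\varphi_i^d(\sigma,W)\le 2ps/D.\tag{2}$$

*The blank run.* Call the run just described *real*. The *blank* run is defined in the same way, except that every planted entry in copy $d$ is replaced by $*$. Its input need not be legal, but the learner's state still has a well-defined law, after extending its transitions arbitrarily if necessary.

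Condition on the part of $W$ belonging to the other copies. In phase 2 of blank pass $t$, the array of copy $d$ is $*$ on $O_{t+1}$ and has independent $\mu$-entries elsewhere. In phase 3, the submitted colours depend only on $x_1,\dots,x_t$. Thus the blank run up to the end of pass $t$ depends on $W$ only through
$$O_1,x_1,\dots,O_t,x_t,O_{t+1}.$$
In particular, given its final state and the rest of $W$, the block $x_{p+1}$ is uniform in $O_{p+1}$. So the blank run returns a correct answer with probability at most $1/m$.

Now consider phase $i$, of type 1 or 2, in pass $t$. In addition to the other copies, condition on the blank state $\sigma$ before this phase, and on

- $O_1,x_1,\dots,O_{t-1},x_{t-1},O_t$, for type 1;
- $O_1,x_1,\dots,O_t,x_t$ and $J$, for type 2.

The pair $(j,z)$ that the real run would plant is then uniform in $J\times\Gamma$. For type 2 this uses the symmetry of the choice of $(O_{t+1},x_{t+1})$, which makes $x_{t+1}$ uniform in $J$ given $J$. In both cases $|J|\ge m$.

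Under this conditioning, the next state is a randomised function of the array of copy $d$, and that function does not depend on $(j,z)$. Apply Lemma 3.2 to it. Its quantity $\varphi(j,z)$ is $\varphi_i^d(\sigma,W)$. Its quantity $\Delta(j,z)$ is the distance $\Delta_i(\sigma,W)$ between the results of the real and blank phases, both started in $\sigma$. Hence
$$\mathbb E_{\rm blank}\big[\Delta_i\cdot\mathbf 1_{\varphi_i^d\le\tau}\big]\le\sqrt{2\tau/m}+5m^{-1/3}.\tag{3}$$

*Coupling the runs.* Give both runs the same $W$ and the same initial state. Whenever their states agree before a phase, couple the next states optimally. Otherwise continue independently. The runs cannot separate in a phase of type 3.

By (2) and Markov's inequality, the probability that they first separate in a phase with $\varphi_i^d>\tau$ is at most $2ps/(D\tau)$. The probability that they first separate in phase $i$ with $\varphi_i^d\le\tau$ is bounded by (3). Since the real run succeeds with probability at least $2/3$,
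$$\frac23\le\frac1m+\frac{2ps}{D\tau}+2p\sqrt{\frac{2\tau}m}+10p\,m^{-1/3}.$$
Take $\tau=m/(800p^2)$. The first, third and fourth terms are each at most $1/10$. So the second exceeds $1/3$, which gives $s\ge Dm/(4800p^3)$. $\square$

## 4 Learning by Guessing and Deferring

We now show that pruning can be made safe at nearly the cost given by Theorem 3.1. The idea is to commit to at most one guess for each word in each pass. An observation that matches this guess can be discarded, because the guess records its value. A guess that becomes doubtful is never changed. Instead, the word is deferred to the next pass.

Let $\mathcal C$ be the set of Mealy automata with states $1,\dots,N$ and initial state $1$. We may assume that the target belongs to $\mathcal C$. Put
$$h=\lceil\ln|\mathcal C|\rceil=O(N\log N),\qquad q=\big\lceil(U/h)^{1/(p+1)}\big\rceil,\qquad\eta=\frac1{32q}.$$

**4.1. Guess and Defer Algorithm.** Each word of $X$ is *open*, *guessed*, *deferred* or *closed*. Each automaton in $\mathcal C$ is *live* until it is killed. Let $e(\mathfrak B)$ be the number of currently guessed words $w$ whose guess differs from $\mathfrak B(w)$. For the current batch size $g$, a live automaton has weight $2^{\lfloor e(\mathfrak B)/g\rfloor}$. The *share* of a set of automata is its fraction of the total live weight. The learner is given by Algorithm 1.

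**Algorithm 1.** Guess and Defer

```
Procedure Settle
  repeat
    G ← the first g open words w (all, if there are fewer) such that,
        for some ω, the automata with B(w) ≠ ω have share ≤ η
    mark each word of G guessed, with its ω as the guess
    F ← the first g guessed words (all, if there are fewer) such that
        the automata contradicting the guess now have share ≥ 1/2
    mark each word of F deferred
  until |G| < g and |F| < g

Main
  mark all words open and all automata live
  for t ← 1 to p do
    g ← q^(p+1−t);  Settle
    foreach observation in pass t, with input w and last output ω do
      if w is open,
         or w is guessed and its guess is not ω,
         or t = p and w is deferred and has never been retained then
        retain the observation
        kill every B with B(w) ≠ ω;  Settle
    if t < p then
      kill every B with e(B) > 0
      close the guessed words and reopen the deferred words
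  return the first live automaton that agrees with all guesses made in
         pass p on words never retained, including deferred words
```

All variables are functions of the record, so this is a pruning learner.

**4.2. Correctness Theorem.** *Algorithm 1 succeeds on every $p$-pass input whose target has at most $N$ states, with arbitrary repetitions. It retains at most $528\,phq$ observations. If $p\le L$, it can be implemented in $O(phq(h+L))$ bits, including working storage.*

*Proof.* *Success.* We show by induction on the passes that the target stays live and that all live automata are correct on closed words.

Once an observation of $w$ is retained, all live automata give $w$ its true output. When the following call of Settle ends, $w$ can therefore be neither open nor wrongly guessed. If an observation is discarded, its word is closed, deferred or correctly guessed. Every word occurs in the pass, so at its end no word is open and all current guesses are correct. This gives the induction step.

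In pass $p$, consider a word that is not closed and is never retained. When it was observed, it must have been correctly guessed. So the target meets the condition in the last line, and every automaton meeting that condition is correct on all of $X$.

*Retained observations.* We claim that pass $t$ begins with at most $16hqg$ open words, where $g=q^{p+1-t}$. This holds for $t=1$ because $U\le hq^{p+1}$. Assume it for pass $t$, and consider
$$\Phi=\sum_{\mathfrak B\text{ live}}2^{e(\mathfrak B)/g}.$$
At the start of the pass $\Phi\le\exp(h)$, and always $\Phi\ge1$. Call the fraction of $\Phi$ contributed by a set its *exact share*. Shares and exact shares differ by a factor of at most $2$. There are three changes to estimate.

(a) Since $2^z\le1+z$ on $[0,1]$, guessing a batch $G$ multiplies $\Phi$ by at most $1+2\eta|G|/g$. Over the pass, these factors have product at most $\exp(2\eta\cdot16hq)=\exp(h)$.

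(b) Since $2^{-z}\le1-z/2$ on $[0,1]$, deferring a batch $F$ multiplies $\Phi$ by at most $1-|F|/(8g)$.

(c) Retaining an open or guessed word multiplies $\Phi$ by at most $1-\eta/8$. To see this, recall that the last two batches chosen by Settle were not full.

- An open word was ineligible for the last $G$. The automata now killed then had exact share above $\eta/2$. Each term of $\Phi$ has since changed by a factor in $[1/2,2]$, leaving an exact share above $\eta/8$.
- A guessed word was ineligible for the last $F$. The automata agreeing with its guess then had exact share above $1/4$, and still have exact share above $1/8$. They are all killed.

Retaining a deferred word cannot increase $\Phi$. So if the pass has $a$ retentions of type (c) and defers $f$ words, then
$$\frac{\eta a}8+\frac f{8g}\le2h.$$
Thus $a\le512hq$ and $f\le16hg$. The second inequality is the claim for the next pass. In the last pass $g=q$, so at most $16hq$ deferred words are retained. The total is at most $528\,phq$.

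*Working storage.* Each pass has $O(hq)$ full batches and $O(hq)$ calls of Settle. The computation therefore consists of $O(phq)$ steps, each a batch, a retention or a change of pass. Their list can be rebuilt in order from the record.

The status and guess of a word, or the liveness of an automaton, after one step can be computed from the corresponding data before that step by nested loops over $X$ and $\mathcal C$. These loops hold a bounded number of words, automata and integers. Since $\Phi\le\exp(2h)$ and $g\le2^pU$, each takes $O(h+L)$ bits. Recomputing the earlier data recursively whenever they are needed gives the stated bound. $\square$

Combining this with Section 3 gives the main result.

**4.3. Trade-off Theorem.** *Let $2L\le N\le k^{L-p-1}$, and put $T=N(U/N)^{1/(p+1)}$. Consider $p$-pass inputs on targets with at most $N$ states.*

*(i) A pruning learner that succeeds on all repetition-free inputs retains $\Omega(T/L)$ observations in the worst case.*

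*(ii) A learner that succeeds with probability at least $2/3$ whenever each word occurs at most twice per pass needs $\Omega(T/(Lp^3))$ bits.*

*(iii) There is a pruning learner that succeeds on all inputs and retains $O(pT\log N)$ observations. It keeps $O(pTL\log N)$ bits between observations.*

*As $p$, $L$ and $\log N$ are $O(\log U)$, these bounds agree up to factors polylogarithmic in $U$.*

*Proof.* Take $D=\lfloor N/L\rfloor-1\ge N/(3L)$. Let $\ell$ be greatest with $Dk^{(p+1)\ell}\le k^L$. The hypothesis gives $\ell\ge1$. Put $\ell_0=L-(p+1)\ell$, so that $K=L$ and $D\le k^{\ell_0}$.

By Proposition 2.4, the nest automata have at most $N$ states. Moreover $M>(k^L/D)^{1/(p+1)}/k$, so $DM=\Omega(T/L)$. Theorems 3.1 and 3.3 give (i) and (ii). Part (iii) follows from Theorem 4.2, because $hq=O(T\log N)$. $\square$

Repetition is essential in (ii). For one pass we can measure its effect.

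**4.4. Corollary.** *Let $2L\le N\le k^{L-2}$ and $r\ge0$. Consider one-pass inputs with at most $U+r$ observations, on targets with at most $N$ states. The least memory kept between observations by a learner that succeeds on them is $\min(N+r,\sqrt{NU})$ bits, up to factors polylogarithmic in $U$. This holds both for deterministic learners and for randomised learners with success probability $2/3$.*

*Proof.* For the upper bound, Theorem 4.3(iii) gives the second term. The first comes from standard linear hashing ([Carter and Wegman 1979]), as follows.

Associate with a pass the vector counting the occurrences of each pair $(w,\omega)$ of input and last output. There are at most $V=|\mathcal C|(U+1)^r$ such vectors, and their entries are at most $r+1$. Choose a prime $\pi$ with $r+1<\pi\le2r+2$, and the least $j$ with $\pi^j\ge V^2$. A random linear map into $\mathbb F_\pi^j$ is injective on these vectors with positive probability. Fix such a map and maintain the image of the counts. This takes $O(h+rL)$ bits and determines all outputs.

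For the lower bound, take $D$ as in Theorem 4.3. If $r<2Dk$, the counting argument (1), with $\ell=1$ and $K=L$, applies to repetition-free passes. It gives $s\ge D=\Omega((N+r)/L)$.

Otherwise, let $\ell\ge1$ be greatest with $Dk^{2\ell}\le k^L$ and $2Dk^\ell\le r$, and again take $K=L$. Then $DM=\Omega(\min(N+r,\sqrt{NU})/L)$, and the last assertion of Theorem 3.3 applies. $\square$

Finally, we consider samples deep enough to determine the target.

**4.5. Corollary.**

*(i) Let $L\ge2N-1$ and $2p+2\le N$, and allow each word to occur at most twice per pass. Learning all targets with at most $N$ states up to behavioural equivalence, in $p$ passes and with probability at least $2/3$, requires $\Omega(k^{N/(2p+2)}/p^3)$ bits. It can be done with $N^{O(1)}k^{2N/(p+1)}$ bits, including working storage. Thus memory polynomial in $N$ is attainable if, and only if, $p=\Omega(N/\log N)$.*

*(ii) Suppose that every non-empty word is presented once or twice, in arbitrary order, with its last output only. Given $N$, identification in the limit ([Gold 1967]) of all targets with at most $N$ states takes $2^{\Theta(N)}$ bits. The lower bound also holds for identification with probability $2/3$.*

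*Proof.* (i) For the lower bound, apply Proposition 2.4 and Theorem 3.3 with $D=1$, $\ell_0=0$ and $\ell=\lfloor N/(2p+2)\rfloor$. For the upper bound, discard all words longer than $2N-1$ and apply Theorem 4.2 and Moore's bound.

(ii) Use the same nest automata with $p=1$ and $L=K$. After a pass, present all longer words in short-lex order. Their last outputs are $0$ for every nest. So the limit hypothesis, if there is one, is a randomised function of the learner's state at the end of the pass. Theorem 3.3 then gives $s=\Omega(k^{N/4})$.

Conversely, run Algorithm 1 with $p=1$ and $L=2N-1$, discarding longer words. Apply its return rule after every observation, answering arbitrarily if no automaton qualifies. Once every word of $X$ has appeared, the observations considered form a pass, so every later answer is correct. $\square$

## 5 Conclusions

Discarding whatever the current hypothesis predicts can make the CGE iteration fail on a complete sample. In the range of Theorem 4.3, a safe one-pass algorithm must keep about the geometric mean of the automaton size and the sample size, and this much is enough. With $p$ passes the cost falls to about $N(U/N)^{1/(p+1)}$. Once tests may be repeated, neither randomisation nor a different representation, such as a set of congruence generators, improves on this by more than polylogarithmic factors.

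Several questions remain open. The exponents in Corollary 4.5(i) differ by a factor of four. Our lower bounds for $p>1$ use a different order in each pass, and we have not determined the trade-off for one fixed order. Finally, Algorithm 1 searches through all automata with $N$ states. We do not know whether a state-merging algorithm can retain as few observations with efficient updates.

## Appendix 1: Case Study

We run the CGE iteration on the following target, with initial state $0$ and letter order $a<b$. Entries give the next state and the output.

| | 0 | 1 | 2 | 3 |
|---|---|---|---|---|
| $a$ | 1/0 | 2/1 | 2/1 | 3/0 |
| $b$ | 0/0 | 3/0 | 2/1 | 3/0 |

We follow the conventions of the case study in [Meinke 2010]: the empty word is a candidate state, and an observation is normalised by rewriting all but its last letter. Redundant rules are omitted. Fix any $L\ge4$, and present each word of length at most $L$ once, in the following order.

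1. **The words $a$ and $b$.** Both are retained. The rules are $a\to\varepsilon$ and $b\to\varepsilon$, and the hypothesis always outputs $0$.

2. **All other words whose output string consists of zeros.** These are discarded. They include $ab$ and all its extensions.

3. **The word $aab$, with output $011$.** It is retained. CGE rejects $a\to\varepsilon$ because $a$ and $aa$ have different outputs. It rejects $aa\to\varepsilon$ because $b$ and $aab$ do. The rules become $b\to\varepsilon$, $aa\to a$ and $ab\to\varepsilon$.

4. **The word $aaba$, with output $0111$.** It is retained, and it refutes $ab\to\varepsilon$. The rules become $b\to\varepsilon$, $aa\to a$ and $ab\to a$. The hypothesis now outputs $0$ up to and including the first $a$, and $1$ afterwards.

5. **All remaining words.** Each has the form $b^iaaw$ and output $0^{i+1}1^{|w|+1}$, as predicted. These are discarded.

The iteration has seen a complete sample of depth $L$. Its final hypothesis outputs $01$ on $ab$, whereas the target outputs $00$.
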